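# Sign-Consistent Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We call a linear complementarity problem (LCP) *sign-consistent* if it has a solution for every choice of real coefficients with the given signs. When the coefficient matrix has nonzero diagonals, we characterize this property by a reachability condition that can be tested in linear time. When a single diagonal entry is zero, its recognition is polynomial-time equivalent to deciding real sentences $\forall x\,\exists u\,\varphi(x,u)$ with $\varphi$ linear in $u$, and is therefore both $\forall\mathbb R$-hard and $\Pi_2^p$-hard. The proof shows that every semialgebraic subset of the positive orthant is a monomial image of the set of unsolvable LCPs with some sign pattern. In particular, there is a sign pattern for which every rational LCP is solvable but some real LCP is not. The $\forall\mathbb R$-hardness persists if a solution is required only for almost all magnitudes.

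## 1 Introduction

For a real square matrix $A$ and a real vector $b$, the linear complementarity problem is

$$
\mathrm{LCP}(A,b):\qquad \text{find } z \text{ such that }\quad w=Az+b\ge0,\quad z\ge0,\quad w^{\mathrm T}z=0 .
$$

Deciding whether a solution exists is NP-complete [4], and much of the theory consists of conditions that guarantee one [5]. A matrix $A$ is a *Q-matrix* if a solution exists for every $b$.

Qualitative matrix theory [2] asks what follows from the signs of the coefficients alone. Let $\mathcal Q(A)$ be the set of real matrices with the sign pattern of $A$, and define $\mathcal Q(b)$ likewise. Kakimura [6] called $\mathrm{LCP}(A,b)$ *sign-solvable* if the sign patterns of its solutions are the same throughout $\mathcal Q(A)\times\mathcal Q(b)$. He characterized this property for matrices with nonzero diagonals and gave a polynomial-time test.

We ask instead when the signs guarantee that there is a solution at all. We say that $\mathrm{LCP}(A,b)$ is *sign-consistent* if the set

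$$
\mathcal U(A,b)=\{(\tilde A,\tilde b)\in\mathcal Q(A)\times\mathcal Q(b)\mid \mathrm{LCP}(\tilde A,\tilde b)\text{ has no solution}\}
$$

is empty. The name comes from the work of Lee and Shader [9] on constrained linear systems. The related sign-central matrices, all of whose realizations have a nonzero nonnegative null vector, were characterized combinatorially by Ando and Brualdi [1]. We know of no earlier study of this question for LCPs.

We first answer it for matrices with nonzero diagonals. Draw an arc from $j$ to $i$ whenever $a_{ij}<0$, allowing loops. Then the LCP is sign-consistent if and only if no directed cycle is reachable from an index $i$ with $b_i<0$. The test takes $\mathrm O(\gamma)$ time, where $\gamma$ is the number of nonzero coefficients.

Our main result is that one zero on the diagonal makes the problem universal. Sign-consistency is by definition a real sentence $\forall x\,\exists u\,\varphi(x,u)$ that is linear in $u$, with the magnitudes as $x$. We show that every such sentence reduces in polynomial time to sign-consistency of an LCP with exactly one zero diagonal entry. Thus recognition is hard both for $\Pi_2^p$ and for $\forall\mathbb R$, the class of complements of problems reducible to the existential theory of the reals [13]. Moreover, a sign pattern can force its unsolvable instances to have irrational entries, or force its unsolvable integer instances to have exponentially many digits.

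The model for such statements is Mnëv's universality theorem [11]. In qualitative matrix theory, a difference between rational and real realizations is known for the minimum rank of a sign pattern [8]. Our construction uses feedback rather than incidence geometry. We build a sign pattern that offers a list of tests, each of which yields a solution unless a certain gain equals one. These tests determine the relevant magnitudes of an unsolvable instance, up to scaling and a choice of the parameters $x$.

We use the following notation. The index set of $A$ is $N$, and $A[J]$ and $b[J]$ are the principal submatrix and the subvector on $J\subseteq N$. We write $[t]_+=\max\{t,0\}$. If $\beta_i=b_i+\sum_{j\ne i}a_{ij}z_j$, the conditions $z_i\ge0$, $w_i\ge0$, $z_iw_i=0$ are equivalent to

$$
z_i=[-\beta_i/a_{ii}]_+\quad\text{if } a_{ii}>0,\qquad\qquad
\beta_i\ge0\ \text{ and }\ z_i\in\{0,\ \beta_i/|a_{ii}|\}\quad\text{if } a_{ii}<0. \tag{1}
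$$

Section 2 treats nonzero diagonals. Section 3 encodes lists of tests in sign patterns, and Section 4 proves the universality theorem. Section 5 deals with almost all magnitudes.

## 2 Characterization for LCPs with Nonzero Diagonals

This section proves the characterization under a hypothesis somewhat weaker than nonzero diagonals.

Let $D(A)$ be the digraph on $N$ with an arc $(j,i)$ whenever $a_{ij}<0$. A loop counts as a directed cycle. Let $L$ be the set of vertices from which a directed cycle is reachable, and put $K=N\setminus L$. Three facts are immediate.

- (a) Every vertex of $L$ has an arc to a vertex of $L$, possibly itself.
- (b) We have $a_{ij}\ge0$ for $i\in L$ and $j\in K$.
- (c) Every nonempty $J\subseteq K$ contains an index $i$ with $a_{ij}\ge0$ for all $j\in J$.

A matrix $A$ is an *$R_0$-matrix* if zero is the only solution of $\mathrm{LCP}(A,0)$. The empty matrix counts as one. By a theorem of Karamardian [7], an $R_0$-matrix $A$ is a Q-matrix if zero is also the only solution of $\mathrm{LCP}(A,d)$ for some $d>0$.

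**Theorem 2.1.** *Suppose that every matrix in $\mathcal Q(A[K])$ is an $R_0$-matrix. Then $\mathrm{LCP}(A,b)$ is sign-consistent if and only if $b[L]\ge0$.*

*Proof.* Assume $b[L]\ge0$, and take $\tilde A\in\mathcal Q(A)$ and $\tilde b\in\mathcal Q(b)$. A nonzero vector $z\ge0$ cannot solve $\mathrm{LCP}(\tilde A[K],\mathbf 1)$, since (c) gives an index $i$ in its support with $w_i\ge1$. Hence $\tilde A[K]$ is a Q-matrix. Extend a solution of $\mathrm{LCP}(\tilde A[K],\tilde b[K])$ by zeros. By (b), this solves $\mathrm{LCP}(\tilde A,\tilde b)$.

Now assume that $b_i<0$ for some $i\in L$. Obtain $A_\varepsilon$ from $A$ by multiplying the positive entries in the rows of $L$ by $\varepsilon$. The problem $\mathrm{LCP}(A_0,b)$ has no solution, because row $i$ of $A_0$ is nonpositive.

Moreover, $A_0$ is an $R_0$-matrix. Indeed, let $z$ solve $\mathrm{LCP}(A_0,0)$. If $z_j>0$ for some $j\in L$, then (a) gives a row of $L$ in which $A_0z$ is negative. Thus $z[L]=0$. Then $z[K]$ solves $\mathrm{LCP}(A[K],0)$, so $z=0$.

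Suppose that $\mathrm{LCP}(A_\varepsilon,b)$ has a solution $z^\varepsilon$ for every $\varepsilon>0$, and let $\varepsilon\to0$. If some subsequence is bounded, a limit point solves $\mathrm{LCP}(A_0,b)$. Otherwise a limit point of $z^\varepsilon/\|z^\varepsilon\|$ is a nonzero solution of $\mathrm{LCP}(A_0,0)$. Both are impossible, so $(A_\varepsilon,b)\in\mathcal U(A,b)$ for some $\varepsilon>0$. □

**Corollary 2.2.** *Let $A$ have nonzero diagonals. Then $\mathrm{LCP}(A,b)$ is sign-consistent if and only if $b[L]\ge0$, and this can be tested in $\mathrm O(\gamma)$ time. Every matrix in $\mathcal Q(A)$ is a Q-matrix if and only if $D(A)$ is acyclic.*

*Proof.* The diagonal of $A[K]$ is positive. For $\tilde A\in\mathcal Q(A)$ and a nonzero $z\ge0$ supported in $K$, fact (c) gives an index $i$ with $z_i>0$ and $(\tilde Az)_i>0$. Hence Theorem 2.1 applies. The set $L$ is what remains after repeatedly deleting vertices with no leaving arc, which takes linear time. □

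For example, any LCP with an entrywise positive matrix is sign-consistent. This class includes the computation of symmetric equilibria of symmetric bimatrix games, which is PPAD-complete by [3] and the standard symmetrization. So an efficient algorithm for finding a solution, like the one for sign-solvable LCPs in [6], is unlikely here.

Without the hypothesis of Theorem 2.1, both implications fail. The LCP with $A=(0)$ and $b=(-1)$ has $L=\emptyset$ but no solution. The sign patterns

$$
\begin{pmatrix}-&+\\0&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}-\\0\end{pmatrix}
$$

have $L=\{1\}$ and $b_1<0$, yet $z=(0,M)^{\mathrm T}$ is always a solution for large $M$. This unbounded variable is the starting point of our construction.

## 3 Networks and Tasks

In this section, we construct a sign pattern whose LCP lets us choose which arcs of a network to switch on.

A *network* is a digraph $(V,E)$ with a *source* $s$ that no arc enters, and with a sign $\epsilon_e\in\{+1,-1\}$ on each arc. Parallel arcs are allowed, but loops are not. Fix weights $\omega\in\mathbb R^E_{>0}$. A *$\delta$-state* of an arc set $F\subseteq E$ is a vector $y\in\mathbb R^V$ such that $y_s=1$ and

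$$
y_{v'}=\Big[\,c_{v'}+\sum_{e=(v,v')\in F}\epsilon_e\,\omega_e\,y_v\Big]_+\qquad(v'\ne s) \tag{2}
$$

for some numbers $c_{v'}$ with $|c_{v'}|\le\delta$. A *task* is a pair $(F,h)$ with $F\subseteq E$ and $h\in V$. It is *$\delta$-feasible* if $F$ has a $\delta$-state with $y_h>0$. When $\delta=0$, we simply say *state* and *feasible*.

**Lemma 3.1.** *If $F$ has no state, then it has no $\delta$-state for some $\delta>0$.*

*Proof.* The pairs $(y,c)$ satisfying (2) and $y_s=1$ form a finite union of polyhedra. Its projection onto the $c$-coordinates is therefore closed, and by assumption it does not contain zero. □

### 3.1 The Sign Pattern of a List of Tasks

Consider a network with at least one arc and a nonempty list of tasks $(F_\tau,h_\tau)$, $\tau\in T$. For each $i\in(V\setminus\{s\})\cup E\cup T$, introduce a new index $\bar i$. Define the following sets of indices, called *clauses*:

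1. the set $T$;
2. $\{\bar\tau,h_\tau\}$ for each $\tau\in T$;
3. $\{\bar\tau,e,\bar v\}$ for each $\tau\in T$ and $e=(v,v')\in F_\tau$, with $\bar v$ omitted if $v=s$;
4. $\{\bar\tau,\bar e\}$ for each $\tau\in T$ and $e\in E\setminus F_\tau$.

Each clause $C$ also receives an index of its own. Define $\mathrm{LCP}(A,b)$ by

$$
\begin{aligned}
w_s&=0,\\
w_v&=z_v-\textstyle\sum_{e\text{ enters }v}\epsilon_ez_e &&(v\in V\setminus\{s\}),\\
w_e&=-z_e+z_v &&(e=(v,v')\in E),\\
w_\tau&=-z_\tau+z_s &&(\tau\in T),\\
w_{\bar i}&=z_{\bar i}-z_s+z_i &&(i\in(V\setminus\{s\})\cup E\cup T),\\
w_C&=-z_C+\textstyle\sum_{i\in C}z_i-1 &&(C\text{ a clause}).
\end{aligned} \tag{3}
$$

This LCP has polynomial size, and $a_{ss}$ is its only zero diagonal entry. By (1), the variables $z_e$ and $z_\tau$ act as switches. We call the entries $a_{\bar i\,i}$ the *guard entries*.

Each $\tilde A\in\mathcal Q(A)$ determines weights

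$$
\omega_e(\tilde A)=\frac{\tilde a_{ev}\,|\tilde a_{v'e}|}{|\tilde a_{ee}|\,\tilde a_{v'v'}}\qquad(e=(v,v')\in E). \tag{4}
$$

They do not depend on the guard entries. Any positive weight vector $\omega$ is obtained by setting $\tilde a_{ev}=\omega_e$ and leaving the other entries unchanged.

**Lemma 3.2.** *Let $\tilde A\in\mathcal Q(A)$ and $\tilde b\in\mathcal Q(b)$, and use the weights (4).*

*(i) If some task is feasible, then $\mathrm{LCP}(\tilde A,\tilde b)$ has a solution.*

*(ii) Suppose that no task is $\delta$-feasible, where $0<\delta\le1$. Let $B\ge1$ be such that the absolute values of the nonzero non-guard entries of $\tilde A$ lie in $[1/B,B]$. If every guard entry is at least $|E|B^5/\delta$, then $\mathrm{LCP}(\tilde A,\tilde b)$ has no solution.*

*Proof.* (i) Let $y$ be a state of $F_\tau$ with $y_{h_\tau}>0$, and let $M>0$. Put

$$
z_v=My_v\ \ (v\in V),\qquad
z_e=\frac{\tilde a_{ev}}{|\tilde a_{ee}|}z_v\ \ (e=(v,v')\in F_\tau),\qquad
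z_\tau=\frac{\tilde a_{\tau s}}{|\tilde a_{\tau\tau}|}z_s .
$$

Set all other arc, task and clause variables to zero, and determine each $z_{\bar i}$ by (1). Then $z$ is proportional to $M$ and satisfies the conditions of the LCP in all rows except possibly the clause rows.

Whenever $z_i=0$, we have $z_{\bar i}>0$. It follows that every clause contains an index with a positive variable. For large $M$, all clause rows therefore have $w_C\ge0$, and $z$ is a solution.

(ii) Suppose that $z$ is a solution, and put $\eta=\delta/(|E|B^4)$. Since $\tilde b_C<0$, every clause contains an index with a positive variable. Row $\bar i$ and the bound on the guard entries give

$$
z_{\bar i}>0\quad\Longrightarrow\quad z_i<\eta z_s. \tag{5}
$$

The first clause yields a task $\tau$ with $z_\tau>0$. By (1), we have $z_s>0$ and $z_\tau\ge z_s/B^2\ge\eta z_s$. Hence $z_{\bar\tau}=0$, and the second clause gives $z_{h_\tau}>0$.

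By (1), $z_{v'}$ is the positive part of the sum of the terms $\epsilon_e|\tilde a_{v'e}|z_e/\tilde a_{v'v'}$ over the arcs $e=(v,v')$ entering $v'$. We compare these terms with those of (2).

- If $e\in F_\tau$ and $z_e>0$, the term equals $\epsilon_e\omega_ez_v$.
- If $e\in F_\tau$ and $z_e=0$, the third clause and (5) give $z_v<\eta z_s$. The term differs from $\epsilon_e\omega_ez_v$ by at most $B^4\eta z_s$.
- If $e\notin F_\tau$, the fourth clause and (5) give $z_e<\eta z_s$. The term has absolute value at most $B^2\eta z_s$.

The total error at each vertex is at most $\delta z_s$. Thus $(z_v/z_s)_{v\in V}$ shows that $\tau$ is $\delta$-feasible, a contradiction. □

### 3.2 Comparing a Gain with One

Suppose that the network has a vertex $h$ and two arcs $a^+,a^-$ from $s$ to $h$, with signs $+1$ and $-1$. A *probe* is an arc set $\Gamma$ that contains no arc leaving $s$ and in which every directed cycle passes through $h$.

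Given $y_h$, equations (2) for $F=\Gamma$ and $c=0$ determine the values at the vertices other than $s$ and $h$, in topological order. The *gain* $g(\Gamma)$ is the resulting value of $\sum_{e=(v,h)\in\Gamma}\epsilon_e\omega_ey_v$ when $y_h=1$. We associate with $\Gamma$ the two tasks

$$
\Gamma^+=(\Gamma\cup\{a^+\},h),\qquad \Gamma^-=(\Gamma\cup\{a^-\},h).
$$

**Lemma 3.3.** *The task $\Gamma^+$ is feasible if $g(\Gamma)<1$, and $\Gamma^-$ is feasible if $g(\Gamma)>1$. For sufficiently small $\delta>0$, the task $\Gamma^+$ is not $\delta$-feasible if $g(\Gamma)\ge1$, and $\Gamma^-$ is not $\delta$-feasible if $g(\Gamma)\le1$. The same $\delta$ can be used for all weights in a compact subset of $\mathbb R_{>0}^E$.*

*Proof.* Write $g=g(\Gamma)$. For $c=0$ and $y_h\ge0$, the arcs of $\Gamma$ contribute $gy_h$ to the equation of $h$, by homogeneity. Hence $y_h=\pm\omega_{a^\pm}/(1-g)$ gives the required state in the first assertion.

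Since $[\cdot]_+$ is 1-Lipschitz, errors $|c_v|\le\delta$ change this contribution by at most $\kappa\delta$. The constant $\kappa$ does not depend on $y_h$ and is bounded on compact sets of weights. A $\delta$-state with $y_h>0$ therefore satisfies

$$
\big|(1-g)y_h\mp\omega_{a^\pm}\big|\le(\kappa+1)\delta .
$$

If $(\kappa+1)\delta<\omega_{a^\pm}$, this forces $g<1$ for $\Gamma^+$ and $g>1$ for $\Gamma^-$. □

## 4 Universality for LCPs with One Zero Diagonal Entry

Let $x=(x_1,\dots,x_k)$ and $u=(u_1,\dots,u_m)$. A formula $\varphi(x,u)$ is *linear in $u$* if it is built with $\wedge$, $\vee$, $\neg$ from atoms

$$
f_0(x)+f_1(x)u_1+\dots+f_m(x)u_m\ge0 ,
$$

where the $f_j$ are polynomials written as expressions in $1,x_1,\dots,x_k$ with $+$, $-$, $\times$. Equations, strict inequalities and binary integer constants can all be expressed with linear overhead. Put

$$
S_\varphi=\{x\in\mathbb R^k_{>0}\mid \text{no } u\in\mathbb R^m \text{ satisfies }\varphi(x,u)\}.
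$$

Every semialgebraic subset of $\mathbb R^k_{>0}$ defined over the rationals has this form, already with $m=0$. Section 4.2 extends the conclusion to real coefficients.

**Theorem 4.1.** *Given a formula $\varphi(x,u)$ linear in $u$, one can construct in polynomial time an $\mathrm{LCP}(A,b)$ with exactly one zero diagonal entry and a map $\pi:\mathcal Q(A)\to\mathbb R^k_{>0}$ such that*

$$
\{\pi(\tilde A)\mid(\tilde A,\tilde b)\in\mathcal U(A,b)\}=S_\varphi .
$$

*Each coordinate of $\pi$ is a quotient of two products of four absolute values of entries. Each $x\in S_\varphi$ is attained by an unsolvable instance with entries in $\mathbb Q(x_1,\dots,x_k)$.*

### 4.1 Proof of the Theorem

We begin by turning the formula into a network. Put $x_0=1$.

**Lemma 4.2.** *One can construct in polynomial time a network $G=(V_G,E_G)$ with source $o$ and labels $\ell(e)\in\{0,\dots,k\}$, such that all negative arcs have label $0$ and the following holds. For $x\in\mathbb R^k_{>0}$, the set $E_G$ has a state under the weights $x_{\ell(e)}$ if and only if $x\notin S_\varphi$.*

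*Proof.* Push the negations to the atoms, so that $\varphi$ is a combination, by $\wedge$ and $\vee$, of weak and strict inequalities. Replace the left-hand side of each inequality by

$$
P=f_0(x)t+\textstyle\sum_j f_j(x)u_j .
$$

Replace a weak inequality by $P\ge0$ and a strict one by $P\ge1$. The new formula has a solution $(u,t)$ with $t\ge1$ if and only if $\varphi(x,\cdot)$ has a solution. To see this, divide by $t$ in one direction, and multiply $(u,1)$ by a large number in the other.

Define the *violation* of $P\ge0$ as $[-P]_+$, and that of $P\ge1$ as $[1-P]_+$. For subformulas with violations $\psi$ and $\psi'$, the conjunction has violation $\psi+\psi'$, and the disjunction has violation

$$
\min\{\psi,\psi'\}=\psi-[\psi-\psi']_+ .
$$

Violations are nonnegative, and they vanish exactly when the subformula holds.

We now compute the violation of the whole formula by a network. Arcs have label $0$ unless stated otherwise. The source has value one, and any other vertex with no entering arc has value zero. Two vertices joined by a positive arc in each direction, with no other entering arcs, take an arbitrary common nonnegative value. Represent each real number as the difference of the values of two vertices. In this way we obtain arbitrary values of $u$ and of $t\ge1$.

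Sums, differences, positive parts and multiplication by $x_i$ each require at most two new vertices. Multiplication uses positive arcs with label $i$. Only the positive part uses a negative arc, and that arc has label $0$. Multiplication of a represented number $r$ by an expression $f(x)$ takes a number of vertices linear in the length of $f$, by the rules

$$
(f\pm f')r=fr\pm f'r,\qquad (ff')r=f(f'r).
$$

Thus we obtain a vertex whose value $\psi\ge0$ is the violation of the whole formula. Finally, add two vertices with equations $y=[y'+\psi]_+$ and $y'=[y]_+$. They can be satisfied if and only if $\psi=0$. □

It remains to force the weights of $G$ using only signs.

*Proof of Theorem 4.1.* Extend $G$ to a network $H$ by adding vertices $s,h,h'$, with $s$ as the new source. Add the following arcs, all positive except $a^-$:

- an arc $a$ from $s$ to $o$, and arcs $a^+,a^-$ from $s$ to $h$;
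- arcs $p_0,\dots,p_k$ from $h$ to $h'$;
- for each $v\in V_G$, two arcs $q_v,q'_v$ from $h'$ to $v$, and an arc $r_v$ from $v$ to $h$.

Consider the following probes. In the right column, each arc stands for its weight.

| Probe | Gain |
|---|---|
| $\{p_0,q_v,r_v\}$ for $v\in V_G$ | $p_0\,q_v\,r_v$ |
| $\{p_0,q'_v,r_v\}$ for $v\in V_G$ | $p_0\,q'_v\,r_v$ |
| $\{p_{\ell(e)},q_v,e,r_{v'}\}$ for positive $e=(v,v')\in E_G$ | $p_{\ell(e)}\,q_v\,e\,r_{v'}$ |
| $\{p_0,q_v,e,q_{v'},q'_{v'},r_{v'}\}$ for negative $e=(v,v')\in E_G$ | $p_0\,r_{v'}\,[\,q_{v'}+q'_{v'}-q_v\,e\,]_+$ |

The list of tasks consists of $\Gamma^+$ and $\Gamma^-$ for each of these probes $\Gamma$, together with the *main task* $(E_G\cup\{a\},s)$. Let $\mathrm{LCP}(A,b)$ be given by (3), and define

$$
\pi(\tilde A)_i=\omega_{p_0}(\tilde A)/\omega_{p_i}(\tilde A)\qquad(i=1,\dots,k).
$$

By (4), this map has the stated form.

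First let $(\tilde A,\tilde b)\in\mathcal U(A,b)$, and put $x=\pi(\tilde A)$. No task is feasible, by Lemma 3.2(i). Hence all the gains equal one, by Lemma 3.3. Write $\rho_v=\omega_{q_v}$. The first two rows of the table give

$$
\omega_{q'_v}=\rho_v,\qquad \omega_{r_v}=1/(\omega_{p_0}\rho_v).
$$

Substituting these into the last two rows gives

$$
\omega_e=x_{\ell(e)}\,\rho_{v'}/\rho_v\qquad(e=(v,v')\in E_G). \tag{6}
$$

Suppose that $x\notin S_\varphi$, and let $y$ be a state of $G$ given by Lemma 4.2. Assign the value $\omega_a\rho_vy_v/\rho_o$ to each $v\in V_G$, zero to $h$ and $h'$, and one to $s$. By (6), this makes the main task feasible, a contradiction. Thus $x\in S_\varphi$.

Conversely, let $x\in S_\varphi$. Give $p_i$ the weight $1/x_i$, give each $e\in E_G$ the weight $x_{\ell(e)}$, and give all other arcs weight one. All the gains equal one. By Lemma 3.3, no task $\Gamma^\pm$ is $\delta$-feasible when $\delta$ is small.

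A $\delta$-state for the main task has $|y_o-1|\le\delta$. Dividing it by $y_o$ yields a $\delta/(1-\delta)$-state of $G$ under the weights $x_{\ell(e)}$. By Lemmas 4.2 and 3.1, no such state exists when $\delta$ is small.

Realize these weights by setting $\tilde a_{ev}=\omega_e$, and take the guard entries to be a large integer. Leave all other entries of $A$ and $b$ unchanged. By Lemma 3.2(ii), the resulting LCP has no solution. Its entries lie in $\mathbb Q(x_1,\dots,x_k)$, and $\pi(\tilde A)=x$. □

### 4.2 Consequences

**Corollary 4.3.** *The following problems are equivalent under polynomial-time many-one reductions:*

1. *recognizing sign-consistent LCPs;*
2. *recognizing sign-consistent LCPs with exactly one zero diagonal entry;*
3. *deciding sentences $\forall x\in\mathbb R^k\ \exists u\in\mathbb R^m\ \varphi(x,u)$ with $\varphi$ linear in $u$.*

*They are $\forall\mathbb R$-hard and $\Pi_2^p$-hard, and they belong to PSPACE.*

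*Proof.* The second problem is a special case of the first. To reduce the first to the third, let $x$ list the magnitudes and let $u=z$. The formula says that some $x_i$ is nonpositive or that $u$ solves the corresponding LCP. Complementarity is expressed by the disjunctions "$z_i=0$ or $w_i=0$", which are linear in $z$. To reduce the third problem to the second, write each $x_i$ as a difference of two positive variables and apply Theorem 4.1.

The case $m=0$ of the third problem is the universal theory of the reals. A quantified Boolean formula $\forall X\,\exists Y\,\Psi(X,Y)$ reduces to it by replacing $X_i$ with $x_i\ge1$ and $Y_j$ with $u_j\ge1$. Real sentences with a fixed number of quantifier blocks can be decided in PSPACE [12]. □

Consequently, unless $\mathrm{NP}=\text{co-NP}$, neither sign-consistency nor its failure has polynomial-size certificates that can be checked in polynomial time.

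**Corollary 4.4.** *The following hold for LCPs with exactly one zero diagonal entry.*

*(i) For every positive real algebraic number $\alpha$, there is a sign pattern that has unsolvable instances, and for which the entries of every unsolvable instance generate a field containing $\alpha$. If $\alpha$ is irrational, every rational LCP with this pattern has a solution.*

*(ii) For every $k$, there is a sign pattern of size polynomial in $k$ that has unsolvable integer instances, and for which each of them has an entry of absolute value at least $2^{2^{k-3}}$.*

*Proof.* For (i), choose $\varphi$ with $S_\varphi=\{\alpha\}$, using the minimal polynomial of $\alpha$ and an isolating interval.

For (ii), let $S_\varphi$ be defined by $x_1=2$ and $x_{i+1}=x_i^2$ for $i<k$. Theorem 4.1 gives a rational unsolvable instance, and clearing denominators makes it integral. In any unsolvable integer instance, some product of four absolute values of entries is at least $x_k=2^{2^{k-1}}$. □

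A semialgebraic set with arbitrary real coefficients is a fiber of one defined over the rationals: write the coefficients as differences of new positive variables. Such a set is therefore the image under $\pi$ of the unsolvable instances on which the additional coordinates of $\pi$ take prescribed values. The unrestricted image statement, as announced in the abstract, is proved for sets defined over the rationals.

## 5 Solvability for Almost All Magnitudes

The unsolvable instances in Theorem 4.1 satisfy polynomial equations, and hence form a null set. We finally show that $\forall\mathbb R$-hardness does not depend on this degeneracy.

We use the following form of the theorem of Mnëv [11] and Shor [14]; see also [10]. A simple arrangement of $n$ $x$-monotone pseudolines has $1+n+\binom n2$ cells, each lying above or below each pseudoline. It is *stretchable* if there are $n$ nonvertical straight lines whose cells have the same above/below vectors. Deciding stretchability is $\exists\mathbb R$-complete.

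**Theorem 5.1.** *It is $\forall\mathbb R$-hard to decide whether $\mathcal U(A,b)$ has Lebesgue measure zero in the space of magnitudes, even if $A$ has exactly one zero diagonal entry.*

*Proof.* Take a simple arrangement of $n$ pseudolines, and index its cells by $i$ and its pseudolines by $j$. It is stretchable if and only if there are $\xi_i,\zeta_j\in\mathbb R^2_{>0}$ such that

$$
\xi_i^{\mathrm T}\zeta_j>1\ \text{ if cell } i \text{ is above } j,\qquad
\xi_i^{\mathrm T}\zeta_j<1\ \text{ otherwise}. \tag{7}
$$

Indeed, given straight lines, choose a point in each cell. A vertical shear makes all slopes negative, and a translation makes all point coordinates and all intercepts positive. This gives (7). Conversely, under (7) the lines $\zeta_j^{\mathrm T}\xi=1$ realize all the listed vectors. They have no further cells, since $n$ lines have at most $1+n+\binom n2$.

Form a network on vertices $s,h,v_1,v_2$ with the arcs $a^\pm$. For $d=1,2$, add a positive arc $e_{id}$ from $h$ to $v_d$ for each cell $i$, and a positive arc $e'_{jd}$ from $v_d$ to $h$ for each pseudoline $j$. The probe $\Gamma_{ij}=\{e_{i1},e_{i2},e'_{j1},e'_{j2}\}$ has gain $\xi_i^{\mathrm T}\zeta_j$, where

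$$
\xi_i=(\omega_{e_{i1}},\omega_{e_{i2}}),\qquad \zeta_j=(\omega_{e'_{j1}},\omega_{e'_{j2}}).
$$

List the task $\Gamma_{ij}^+$ if cell $i$ is above $j$, and the task $\Gamma_{ij}^-$ otherwise. Let $\mathrm{LCP}(A,b)$ be given by (3).

By Lemmas 3.2(i) and 3.3, the weights of every unsolvable instance satisfy the weak version of (7). If the arrangement is not stretchable, one of these inequalities must be tight. Each gain is a nonconstant rational function of the magnitudes, so $\mathcal U(A,b)$ has measure zero.

If the arrangement is stretchable, (7) holds on a compact neighborhood $\Omega$ of some positive weight vector. Lemma 3.3 gives a single $\delta\in(0,1]$ for which no task is $\delta$-feasible anywhere on $\Omega$. Consider the instances whose weights lie in the interior of $\Omega$, whose nonzero non-guard matrix entries have absolute values in $(1/B,B)$, and whose guard entries exceed $|E|B^5/\delta$. For large $B$ they form a nonempty open set, which lies in $\mathcal U(A,b)$ by Lemma 3.2(ii).

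Thus $\mathcal U(A,b)$ has measure zero exactly when the arrangement is not stretchable. □

Our hard instances prescribe the sign pattern of $b$. Recognizing the sign patterns that contain only Q-matrices is settled by Corollary 2.2 for nonzero diagonals, and we leave it open in general.

## References

[1] T. Ando and R. A. Brualdi, Sign-central matrices, *Linear Algebra and Its Applications*, 208/209 (1994), pp. 283–295.

[2] R. A. Brualdi and B. L. Shader, *Matrices of Sign-Solvable Linear Systems*, Cambridge University Press, 1995.

[3] X. Chen, X. Deng, and S.-H. Teng, Settling the complexity of computing two-player Nash equilibria, *Journal of the ACM*, 56 (2009), Article 14.

[4] S. J. Chung, NP-completeness of the linear complementarity problem, *Journal of Optimization Theory and Applications*, 60 (1989), pp. 393–399.

[5] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

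[6] N. Kakimura, Sign-solvable linear complementarity problems, METR 2006-60, The University of Tokyo, 2006.

[7] S. Karamardian, The complementarity problem, *Mathematical Programming*, 2 (1972), pp. 107–129.

[8] S. Kopparty and K. P. S. Bhaskara Rao, The minimum rank problem: a counterexample, *Linear Algebra and Its Applications*, 428 (2008), pp. 1761–1765.

[9] G.-Y. Lee and B. L. Shader, Sign-consistency and solvability of constrained linear systems, *Electronic Journal of Linear Algebra*, 4 (1998), pp. 1–18.

[10] J. Matoušek, Intersection graphs of segments and $\exists\mathbb R$, arXiv:1406.2636, 2014.

[11] N. E. Mnëv, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, in *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Mathematics 1346, Springer, 1988, pp. 527–543.

[12] J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Parts I–III, *Journal of Symbolic Computation*, 13 (1992), pp. 255–352.

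[13] M. Schaefer and D. Štefankovič, Fixed points, Nash equilibria, and the existential theory of the reals, *Theory of Computing Systems*, 60 (2017), pp. 172–193.

[14] P. W. Shor, Stretchability of pseudolines is NP-hard, in *Applied Geometry and Discrete Mathematics*, DIMACS Series 4, American Mathematical Society, 1991, pp. 531–554.

**Correction to the abstract.** The phrase "every semialgebraic subset of the positive orthant" must be narrowed to "every semialgebraic subset of the positive orthant *defined over the rationals*". This is what Theorem 4.1 proves. For arbitrary real coefficients, only the statement about fibers at the end of Section 4.2 holds.
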